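# On the shape of the $w$-cutset sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning on a smallest $w$-cutset of a graphical model takes space exponential in $w$ and time exponential in $f(w)=c_w+w$, where $c_w$ is the size of the cutset. Bidyuk and Dechter showed that $f$ is non-increasing as $w$ runs from 1 to the tree-width $k$. In this paper we ask how far that result can be improved. Up to a shift of $w$ by one, it cannot: for all integers $a_1\ge\dots\ge a_k=k$, some graph of tree-width $k$ has $a_{w+1}\le f(w)\le a_w$ for $1\le w<k$. In particular, $f$ can be constant and arbitrarily large from $w=1$ to $w=k-2$. We then show that the shift is unavoidable. If $1\le w<k/4$, every graph of tree-width at most $k$ satisfies $c_{k-1}\le(1-\varepsilon_k)c_w$, where $\varepsilon_k>0$ depends only on $k$. No such inequality holds when $8k/9-1\le w<k$.

## 1 Introduction

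A $w$-cutset of a graph is a set of nodes whose removal leaves tree-width at most $w$. Enumerating the assignments to such a set, and solving each remaining problem by exact inference, lets a reasoning algorithm trade time for memory [13]. The same sets are used to reduce variance in sampling [3]. If the smallest $w$-cutset has $c_w$ nodes, the space bound of the conditioning scheme has exponent $w$ and its time bound has exponent $f(w)=c_w+w$.

Bidyuk and Dechter [2] proposed computing the whole sequence $c_1,c_2,\dots$ and choosing $w$ by inspecting $f$. For a graph of tree-width $k$ they proved
$$f(1)\ge f(2)\ge\dots\ge f(k)=k. \tag{1}$$
They drew attention to the intervals on which $f$ is constant, because extra memory does not improve the time bound there. We call such an interval a *plateau*, and the value of $f$ on it its *height*. In their experiments the heuristic values of $f$ fall quickly and then level off near the tree-width. It is natural to hope for a stronger form of (1), guaranteeing that a large increase in memory buys some share of the possible saving in time.

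The paper shows that there is no such guarantee until $w$ reaches $k-1$. First, we realize every function allowed by (1), up to a shift of the argument by one (Section 3). For $k\ge3$ this gives a plateau from $1$ to $k-2$ of any height $h\ge k$. Then, we prove a constraint that (1) misses: for $1\le w<k/4$, every graph satisfies
$$c_{k-1}-c_k\le(1-\varepsilon_k)\,c_w, \tag{2}$$
where $\varepsilon_k>0$ depends only on $k$ (Section 4). Hence, for tree-width $k\ge5$, the value $k-2$ is exactly the furthest point that arbitrarily high plateaus starting at $w=1$ can reach. Section 5 shows that $\varepsilon_k\le 1/2$ and that (2) fails for $8k/9-1\le w<k$. Section 6 contrasts graphs with fixed tree-decompositions and, as a by-product, answers a question left open in [2].

## 2 Preliminaries and Background

### 2.1 General graph concepts

Graphs are finite and simple. We speak of the *nodes* of a graph and the *vertices* of a decomposition tree. Two node sets are *adjacent* if an edge joins them.

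DEFINITION **2.1 (tree-decomposition, tree-width)** *A tree-decomposition of $G$ is a tree $T$ with a cluster $\chi(t)\subseteq V(G)$ at each vertex $t$, such that every edge of $G$ lies in a cluster and the clusters containing any one node form a nonempty subtree. Its width is the largest cluster size minus 1. The tree-width of $G$ is the least possible width. If $T$ is a path, we have a path-decomposition.*

The *separator* of an edge $tt'$ of $T$ is $\chi(t)\cap\chi(t')$. It meets every path of $G$ that joins clusters on opposite sides of $tt'$. We use Menger's theorem and the following standard facts [6].

1. A graph of tree-width at most $w$ has no $K_{w+2}$ minor. More generally, its minors have tree-width at most $w$.
2. A graph of tree-width at most $w$ has a chordal supergraph with no clique of size $w+2$.
3. If connected node sets pairwise intersect or are adjacent, then every tree-decomposition has a cluster that meets all of them [14].

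We also use the sunflower lemma [7]: for all $n$ and $k$, every sufficiently long list of sets of size at most $k+1$, repetitions allowed, has $n$ entries whose pairwise intersections all equal one set.

### 2.2 The $w$-cutset sequence

DEFINITION **2.2 ($w$-cutsets [2])** *Let $w\ge1$. A set $C$ is a $w$-cutset of $G$ if $G-C$ has tree-width at most $w$. It is a $w$-cutset of a tree-decomposition $T$ if every cluster has at most $w+1$ nodes outside $C$. The minimum sizes are denoted by $c_w=c_w(G)$ and $c_w(T)$, respectively, and $f(w)=c_w(G)+w$.*

Clearly $c_w(G)\le c_w(T)$. Taking one node out of a nonempty $w$-cutset leaves a $(w+1)$-cutset, which is the reason for (1).

## 3 Realizing a Prescribed Sequence

In this section, we build graphs from long parallel paths, called *strands*, and from *hubs* attached across them. The hubs account for all but at most $k$ nodes of our cutsets. A competing cutset may spare some hubs and cut strands instead. We show that this does not pay: each spared hub enlarges a clique minor by one, and each cut shrinks it by at most one.

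**THEOREM 3.1** *Let $k\ge2$ and let $a_1\ge a_2\ge\dots\ge a_k=k$ be integers. There is a graph $G$ of tree-width $k$, with $O(ka_1)$ nodes, such that*
$$a_{w+1}\le f(w)\le a_w\qquad(1\le w\le k-1).$$

**Proof.** Let $N=a_1-k$. Choose $\rho_1,\dots,\rho_N\in\{1,\dots,k-1\}$ so that
$$|\{i:\rho_i\ge w\}|=a_w-k\qquad(1\le w\le k).$$
The graph $G$ consists of:

- $k$ disjoint paths $x_{t,0}x_{t,1}\cdots x_{t,2N}$, for $1\le t\le k$, which are the strands;
- a clique $U=\{u_1,\dots,u_{k+1}\}$, with $u_j$ joined to $x_{t,0}$ whenever $t<j$;
- a hub $s_0$, joined to every $x_{t,0}$;
- hubs $s_1,\dots,s_N$, with $s_i$ joined to $x_{t,2i-1}$ and $x_{t,2i}$ for all $t\le\rho_i$.

*Layer* $\ell$ is the set $L_\ell=\{x_{1,\ell},\dots,x_{k,\ell}\}$.

*Upper bound.* Fix $1\le w\le k$. Delete $u_{w+2},\dots,u_{k+1}$ and every $s_i$, $i\ge1$, with $\rho_i\ge w$. This removes $(k-w)+(a_w-k)=a_w-w$ nodes. To decompose the rest, begin with the path of clusters
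$$\{x_{1,0},\dots,x_{t,0}\}\cup\{u_{t+1},\dots,u_{w+1}\},\qquad t=0,\dots,w,$$
followed by $\{x_{1,0},\dots,x_{w,0},s_0\}$. Continue by moving the first $w-1$ strands from each layer to the next, one strand at a time. A cluster for such a move has two nodes of the moving strand and one of each of the others, so it has size $w$.

Each remaining $s_i$, $i\ge1$, has $\rho_i\le w-1$. Add it to the clusters that move from layer $2i-1$ to layer $2i$. All that is still uncovered is a collection of pendant paths, attached at $x_{w,0}$ or at $s_0$. The tree-width is therefore at most $w$, and $f(w)\le a_w$. For $w=k$ nothing was deleted. Since $U$ is a clique, $G$ has tree-width exactly $k$.

*Lower bound.* Fix $1\le w\le k-1$ and a $w$-cutset $D$. A *front at layer $\ell$* is a family of disjoint, connected, pairwise adjacent node sets of $G-D$ with two properties:

- the sets use only $U$, the layers $L_0,\dots,L_\ell$, and hubs $s_i$ with $2i\le\ell$;
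- each set has exactly one node in $L_\ell$, its *tip*, and the tip is on one of the first $w+1$ strands.

A front is a clique minor, so it has at most $w+1$ sets.

Let $u_{j_1},\dots,u_{j_q}$ be the nodes of $U\setminus D$, in increasing order of index. Then $q\le w+1$. Take the sets $\{u_{j_{t+1}},x_{t,0}\}$ for $1\le t<q$ and, if $q\ge1$, the set $\{s_0,x_{q,0}\}$. They are connected, because $j_{t+1}>t$, and they are pairwise adjacent. Discarding those that meet $D$ leaves a front at layer 0 of size at least
$$k+1-|D\cap(U\cup\{s_0\}\cup L_0)|.$$

To *advance* a front from layer $\ell-1$ to layer $\ell$, add to each set the successor of its tip, and discard the set if that successor is in $D$. At most $|D\cap L_\ell|$ sets are lost.

We advance to layer $2N$, with one modification. Suppose that the front is at layer $2i-1$, that $\rho_i\ge w+1$, and that $s_i\notin D$. The hub $s_i$ is adjacent to every tip, so the front together with $\{s_i\}$ is a clique minor. Hence the front has at most $w$ sets, and some strand $t\le w+1$ carries no tip. When advancing to layer $2i$, we also add the set $\{s_i,x_{t,2i}\}$, discarding it if $x_{t,2i}\in D$. The result is a front, and its size has changed by at least $1-|D\cap L_{2i}|$.

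There are $a_{w+1}-k$ indices with $\rho_i\ge w+1$, and each contributes one set unless $s_i\in D$. No node of $D$ is charged twice. Thus
$$w+1\ \ge\ (k+1)+(a_{w+1}-k)-|D|,$$
which gives $|D|+w\ge a_{w+1}$. □

**COROLLARY 3.2** *Let $k\ge3$ and $I\subseteq\{1,\dots,k-2\}$. Let $(b_w)_{w\in I}$ be non-increasing integers, all at least $k$, with $b_w=b_{w+1}$ whenever $w,w+1\in I$. Then some graph of tree-width $k$ has $f(w)=b_w$ for all $w\in I$. In particular, for every $h\ge k$, some graph of tree-width $k$ has*
$$f(1)=f(2)=\dots=f(k-2)=h. \tag{3}$$

**Proof.** Set $a_w=a_{w+1}=b_w$ for $w\in I$. Extend these values to a non-increasing sequence with $a_k=k$ and apply Theorem 3.1. □

Thus, on any set of pairwise non-consecutive values of $w$ below $k-1$, inequality (1) describes exactly which values $f$ can take.

**Example 3.3** *For the network cpcs422b, the heuristic values of $f$ in [2] fall from 79 at $w=1$ to 31 at $w=10$, and reach 22 at $w=16$. Taking $k=22$ and $h=79$ in (3) gives a graph with $f(1)=79$ and $f(22)=22$ for which $f(20)$ is still 79.*

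## 4 The Last Step of the Sequence

Next, we show that for $k\ge5$ and large $h$ the plateau (3) cannot be extended to $k-1$.

**THEOREM 4.1** *For every $k$ there is $\varepsilon_k>0$ such that, for $1\le w<k/4$, every graph of tree-width at most $k$ satisfies*
$$c_{k-1}\le(1-\varepsilon_k)\,c_w.$$
*Consequently, for these $w$ and $k$, inequality (2) holds in every graph.*

The proof finds strands and hubs in any graph of tree-width at most $k$ that is given with a large $w$-cutset. It then shows that, at width $k-1$, cutting strands does pay.

Throughout this section, $k\ge4w+1$, the graph $G$ has tree-width at most $k$, and $C$ is a $w$-cutset of $G$.

### 4.1 Finding strands and hubs

DEFINITION **4.1 (chain)** *A chain of length $m$ consists of a set $Z$ of at most $k+1$ nodes, hubs $s_1,\dots,s_m\in C\setminus Z$, and a path-decomposition $(W_0,\dots,W_{m+1})$ of*
$$G'=G-Z-(C\setminus\{s_1,\dots,s_m\}).$$
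*The parts $W_i$ may have any size. Writing $X_i=W_i\cap W_{i+1}$ for the gates, we require:*

1. *$s_i$ belongs to $W_i$ and to no other part.*
2. *The gates $X_0,\dots,X_m$ are pairwise disjoint and have size at most $k$.*
3. *For $1\le i\le m$ there are node sets $A_i,B_i$, each of size at most $k$, with $|A_i\cup B_i|\le k+1$. In $G'$, the set $A_i$ meets every path from $X_{i-1}$ to $X_i\cup\{s_i\}$, and $B_i$ meets every path from $X_{i-1}\cup\{s_i\}$ to $X_i$.*

Non-consecutive parts are disjoint. Condition 3 for $s_i$ remains true if we delete other hubs and replace $X_{i-1}$ and $X_i$ by subsets of $W_0\cup\dots\cup W_{i-1}$ and $W_{i+1}\cup\dots\cup W_{m+1}$, respectively. Indeed, each path that must now be met contains one that had to be met before. In particular, any run of consecutive hubs defines a *subchain*: delete the other hubs, merge the parts before the run, and merge the parts after it.

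The *body* of a chain is $F=G[W_1\cup\dots\cup W_m]-\{s_1,\dots,s_m\}$. It is a subgraph of $G-C$. The chain is *linked* if all gates have the same size $g\ge0$ and $F$ contains $g$ disjoint paths from $X_0$ to $X_m$. We fix such paths and call them strands. Each strand meets each gate exactly once, and its piece from $X_{i-1}$ to $X_i$ lies in $W_i$. So subchains of a linked chain are linked.

A *bundle* is a connected component of $F$. It may contain no strand.

**LEMMA 4.2** *If $|C|$ is sufficiently large in terms of $k$ and $m$, there is a linked chain of length $m$ in which every bundle contains at most $w$ strands.*

**Proof.** We proceed in three steps. In each, the size needed at the start depends only on $k$ and the length wanted at the end.

*Step 1: a chain of any prescribed length $n$.* Take a tree-decomposition $T$ of width at most $k$ in which adjacent clusters are distinct. All its separators have size at most $k$. For each $c\in C$, mark a vertex whose cluster contains $c$. At least $|C|/(k+1)$ vertices are marked, and we let each be represented by one of the nodes that marked it.

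Take the smallest subtree containing the marked vertices and suppress its unmarked vertices of degree 2. The resulting tree is large, so it has a vertex of large degree or a long path.

In the first case, there is a vertex $t$ such that many components of $T-t$ contain marked vertices. Put $Z=\chi(t)$, and choose representatives $s_1,\dots,s_n\notin Z$ from different components. Let $W_i$ consist of the nodes of $G'$ in the clusters of the component of $s_i$. Put all other nodes of $G'$ in $W_0$, and let $W_{n+1}=\emptyset$. This is a chain with empty gates and $A_i=B_i=\emptyset$.

In the second case, a path of $T$ has many vertices $t_1,t_2,\dots$, in this order, such that each $t_j$ is the point of the path nearest to some marked vertex. Let $y_j$ represent that marked vertex. By the sunflower lemma we may pass to a subsequence in which the clusters $\chi(t_j)$ have a common pairwise intersection $Z$. Discard the at most $k+1$ indices with $y_j\in Z$, keep $2n+2$ indices, and renumber.

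If $y_j\in\chi(t_{j'})$ for some $j'\ne j$, then also $y_j\in\chi(t_j)$, and so $y_j\in Z$. Hence this does not happen. Set $s_i=y_{2i}$ for $1\le i\le n$. Cut $T$ at the path edges just after $t_1,t_3,\dots,t_{2n+1}$, and let the parts consist of the nodes of $G'$ in the $n+2$ resulting subtrees. Then $X_i\subseteq\chi(t_{2i+1})\setminus Z$, and $X_i$ lies in a separator. Conditions 1 and 2 follow. For condition 3, let $A_i$ and $B_i$ be the separators of the path edges just before and just after $t_{2i}$. Both lie in $\chi(t_{2i})$.

*Step 2: a linked chain of any prescribed length $n$.* We show by induction on $p$ that a sufficiently long chain with gates of size at most $p$ yields one. For $p=0$, take a subchain.

For $p>0$, pass to a subchain made of many *blocks* of $n$ consecutive hubs, with a single hub between successive blocks. If the body of some block contains $p$ disjoint paths between its end gates, that block is a linked chain.

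Otherwise, apply Menger's theorem to each block. The nodes of its body are covered by two sets $F'$ and $F''$, containing its first and last gate respectively, such that $|F'\cap F''|<p$ and no edge joins $F'\setminus F''$ to $F''\setminus F'$. Delete the hubs of every block. Merge its set $F'$ into the part preceding it and its set $F''$ into the part following it.

The new gates are the sets $F'\cap F''$. They are disjoint, since the bodies of different blocks are disjoint. Condition 3 is preserved, as observed above. We obtain a long chain on the hubs between the blocks, with gates of size at most $p-1$, and induction applies.

*Step 3: small bundles.* Divide a long linked chain into blocks of $m$ hubs, again with one hub between successive blocks. Suppose every block has a bundle containing pieces of $w+1$ strands. By the pigeonhole principle, the same strands $P_1,\dots,P_{w+1}$ occur in bundles $R_1,\dots,R_{w+2}$ of different blocks, listed in order.

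Let $P'_t$ be the piece of $P_t$ strictly before the body of the last of these blocks. The sets $P'_t\cup R_j$, for $1\le t,j\le w+1$, are connected and pairwise intersect. Each is disjoint from $R_{w+2}$ and adjacent to it. Any $w$ nodes miss some $P'_t$ and some $R_j$ with $j\le w+1$. So a cluster that meets all these sets and also $R_{w+2}$ has at least $w+2$ nodes. By Fact 3, $G-C$ has tree-width greater than $w$, a contradiction. Some block is therefore the required chain. □

### 4.2 Cutting strands to spare hubs

Fix a chain as in Lemma 4.2, with body $F$ and $g\le k$ strands. If we cut $j$ strands at regular intervals, the clusters running along the chain need not carry them. The room that is freed can be used to carry hubs.

**LEMMA 4.3** *Let $J$ be a union of bundles that contains $j$ strands, and let $D\subseteq J$. Let $b$ be an integer with*
$$2w\le b\le3w,\qquad g-j+b\le k.$$
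*Let $S$ be a set of hubs, divided into teams, each consisting of at most $b$ hubs that are consecutive in $S$. If every component of $J-D$ is adjacent to at most one team, then $G[(V(F)\setminus D)\cup S]$ has tree-width at most $k-1$.*

**Proof.** We construct clusters of size at most $k$. Start with the path of *gate clusters* $X_0\setminus J,\dots,X_m\setminus J$. Between $X_{i-1}\setminus J$ and $X_i\setminus J$ insert *stage* $i$, in which the bundles outside $J$ move from $X_{i-1}$ to $X_i$ one at a time. The cluster that moves a bundle $K$ contains $K\cap(X_{i-1}\cup X_i)$ and the current gate nodes of the other bundles outside $J$. It has at most $g-j+w$ nodes.

For a team with indices $i_1<\dots<i_r$, call the gate cluster just after stage $i_{\lceil r/2\rceil}$ its *meeting cluster*. Add each hub $s_i$ of the team to all clusters of stage $i$, to the meeting cluster, and to all clusters in between. Different teams occupy disjoint intervals of the path. A meeting cluster has at most $g-j+b\le k$ nodes. Every other cluster receives at most $\lceil b/2\rceil$ hubs, so its size is at most
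$$g-j+w+\lceil b/2\rceil\le g-j+b\le k.$$

To the cluster that moves $K$ in stage $i$, attach a tree-decomposition of $G[K\cap W_i]$ of width at most $w$. Add $K\cap(X_{i-1}\cup X_i)$ to all its clusters, and also $s_i$ if $s_i\in S$. These clusters have at most $3w+2\le k$ nodes.

Finally, decompose each component of $J-D$ with width at most $w$. If it is adjacent to a team, add that team to all its clusters and attach it to the team's meeting cluster. Otherwise attach it anywhere. These clusters have at most $b+w+1\le4w+1\le k$ nodes.

Every edge lies within one of $W_1,\dots,W_m$, and no two hubs are adjacent, so every edge is covered. By construction, the clusters containing any given node form a subtree. □

**LEMMA 4.4** *There is a positive integer $M$, depending only on $k$, such that if $|C|\ge M$ then $c_{k-1}(G)\le|C|-k-2$.*

**Proof.** Apply Lemma 4.2 with $m=k^2(4k+3)$. We will find $S$ and $D$ as in Lemma 4.3 with
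$$|S|-|D|\ge\frac{m}{3wk}\ge4k+3. \tag{4}$$

*Case 1: $g\le k-1$.* Add bundles to $J$ until $j\ge2w$ or no bundle is left. Then $j\le3w-1$. Put $b=\max(j+1,2w)$. If $b=j+1$, then $g-j+b=g+1\le k$. Otherwise $j=g$, and $g-j+b=2w\le k$.

Let $S$ consist of all the hubs, divided into successive teams of $b$, the last possibly smaller. Let $D=J\cap(X_b\cup X_{2b}\cup\cdots)$. These gates separate the teams, so Lemma 4.3 applies. Also $|S|-|D|\ge m-jm/b\ge m/(3w)$, which gives (4).

*Case 2: $g=k$.* Both $A_i$ and $B_i$ meet all $k$ strands. So each consists of one node from every strand, and neither contains a hub. Since $|A_i\cup B_i|\le k+1$, they differ on at most one strand. Hence there is a strand $P$ such that $A_i$ and $B_i$ agree outside $P$ for at least $m/k$ indices $i$. Let $S$ be the set of hubs with these indices.

Add bundles not containing $P$ to $J$ until $j\ge2w$. This is possible because they contain at least $k-w$ strands. Again $j\le3w-1$. Put $b=j$, so that $g-j+b=k$.

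Call every $(j+1)$-th hub of $S$ *free*. Each free hub is a team by itself, and the maximal runs of other hubs of $S$ are the remaining teams. Let $D$ be the union, over the free hubs $s_i$, of the $j$-element sets $A_i\cap J=B_i\cap J$. Then $|S|-|D|\ge|S|/(j+1)$, which gives (4).

Suppose a path with all inner nodes in $J-D$ joins hubs $s_p$ and $s_q$ of different teams, with $p<q$. Some free hub $s_i$ has $p\le i\le q$. If $p<i$, the path contains a path from $X_{i-1}$ to $X_i\cup\{s_i\}$, so it meets $A_i$. If $p=i$, it contains a path from $s_i$ to $X_i$, so it meets $B_i$. The meeting point is not a hub, so it lies in $J$, and therefore in $D$. This is a contradiction, and Lemma 4.3 applies.

In both cases, remove from $G$ the set
$$(C\setminus S)\cup D\cup Z\cup X_0\cup X_m.$$
Each remaining component is a subgraph of $G-C$ or of the graph in Lemma 4.3. So this set is a $(k-1)$-cutset. By (4), its size is at most $|C|-(4k+3)+(3k+1)=|C|-k-2$. □

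**Proof of Theorem 4.1.** Put $\varepsilon_k=1/(2M+k)$. We show $c_{k-1}(G)\le(1-\varepsilon_k)|C|$ by induction on $|C|$. This is clear if $C$ is empty. If $0<|C|<M$, it follows from $c_{k-1}\le c_{w+1}\le|C|-1$.

Otherwise, take a rooted tree-decomposition of width at most $k$ in which every vertex has at most two children. Let $V_t$ be the union of the clusters at and below $t$. Choose a lowest $t$ with $|C\cap V_t|\ge M$. Then
$$|C\cap V_t|\le2(M-1)+k+1\le1/\varepsilon_k.$$
Apply Lemma 4.4 to $G[V_t]$ and the induction hypothesis to $G-V_t$. The two resulting cutsets, together with $\chi(t)$, form a $(k-1)$-cutset of $G$. Its size is at most
$$|C\cap V_t|-1+(1-\varepsilon_k)|C\setminus V_t|\le(1-\varepsilon_k)|C|.$$

To obtain (2) for an arbitrary graph, delete a minimum $k$-cutset and apply this bound to what remains. □

**COROLLARY 4.5** *Let $1\le w<k/4$. If a graph of tree-width $k$ has $f(w)=f(k-1)$, then $c_w<k/\varepsilon_k$.*

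**Proof.** We have $\varepsilon_kc_w\le c_w-c_{k-1}=k-1-w$. □

In summary, for $k\ge5$ and large $h$, the sequence $(h,\dots,h,k)$ satisfies (1) but is not $(f(1),\dots,f(k))$ for any graph. So the conclusion of Theorem 3.1 cannot be strengthened to $f(w)=a_w$.

## 5 Limits of the Inequality

We now bound how far Theorem 4.1 can itself be improved, first in its constant and then in its range.

**THEOREM 5.1** *For $k\ge2$ and $N\ge1$, there is a graph of tree-width $k$ with $c_1<N+k$ and $c_{k-1}\ge(N-k)/2$. Hence, for $k\ge5$, any valid $\varepsilon_k$ is at most $1/2$.*

**Proof.** Take the graph of Theorem 3.1 with $\rho_1=\dots=\rho_N=k-1$. It has $c_1\le N+k-1$. Let $D$ be a $(k-1)$-cutset that contains $d$ strand nodes and spares $n$ of the hubs $s_1,\dots,s_N$.

Advance a front as in Section 3, starting from the empty front and allowing tips only on the first $k-1$ strands. Call a spared hub $s_i$ *full* if the front has $k-1$ sets at layer $2i-1$. At every other spared hub we add a set as before. At most $d$ sets are ever discarded, so at most $d+k-1$ spared hubs are not full.

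Let $s_i$ be full, and let $s_{i'}$ be the next spared hub, if there is one. Suppose $D$ misses layers $2i,\dots,2i'-1$. Then $s_{i'}$ and the first $k-1$ strands within these layers form a connected set. Together with $\{s_i\}$ and the front at layer $2i-1$, this set gives a $K_{k+1}$ minor, which is impossible. These ranges of layers are disjoint, so at most $d+1$ hubs are full.

Thus $n\le2d+k$, and $|D|\ge N-n+d\ge N-(n+k)/2\ge(N-k)/2$. □

**THEOREM 5.2** *Let $k=w+r+1$, where $r$ is an integer with $1\le r\le k/9$. For every $N\ge1$ there is a graph of tree-width at most $k$ with $c_w\le N$ and $c_{k-1}\ge N-2r$.*

Since the case $w=k-1$ is trivial, it follows that (2) holds with no positive constant when $8k/9-1\le w<k$.

**Proof.** Note that $8r\le w+1$. A *band* consists of $N$ *units*. Unit $i$ has three disjoint sets $P_i,R_i,Q_i$, of sizes $r$, $w+1-r$ and $r$. Both $P_i\cup R_i$ and $R_i\cup Q_i$ are cliques, and a perfect matching joins $Q_i$ to $P_{i+1}$. A band contains $r$ disjoint strands, each with one node in every $P_i$, $R_i$ and $Q_i$. Take eight disjoint bands, and add hubs $s_1,\dots,s_N$, joining $s_i$ to all nodes of unit $i$ in every band.

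The clusters $P_i\cup R_i$, $R_i\cup Q_i$ and $Q_i\cup P_{i+1}$ decompose a band with width $w$. So $c_w\le N$.

To decompose the whole graph, move the bands, one at a time, through the positions $P_1,Q_1,P_2,\dots$, holding $s_i$ during the moves from $P_i$ to $Q_i$. These clusters have at most $9r+1\le k+1$ nodes. To the cluster that moves a band from $P_i$ to $Q_i$, attach its cluster $P_i\cup R_i\cup Q_i\cup\{s_i\}$, of size $k+1$. The tree-width is thus at most $k$.

Let $D$ be a $(k-1)$-cutset that contains $d$ band nodes and spares the hubs $z_1,\dots,z_n$, in order. It suffices to show $d\ge n-2r$, so suppose not. *Cell* $\ell$ consists of the units after those of $z_{\ell-1}$, up to and including those of $z_\ell$. Cell 1 starts at the first unit. Choose a band $K$ with at most $d/8$ nodes of $D$.

Call $\ell$ *bad* if it lies in an interval $I\subseteq\{1,\dots,n\}$ whose cells contain at least $|I|/2$ nodes of $D\cap K$. A minimal family of such intervals covering the bad indices covers no index more than twice. So at most $4|D\cap K|\le d/2$ indices are bad.

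Call $\ell$ *crowded* if cells $\ell-r,\dots,\ell+r$ contain at least $5r+2$ nodes of $D$. At most $(2r+1)d/(5r+2)\le d/2$ indices are crowded. Since $n-2r>d$, some $\ell$ with $r<\ell\le n-r$ is neither bad nor crowded.

Let $P,R,Q$ be the sets of the unit of $z_\ell$ in $K$. They avoid $D$, because $\ell$ is not bad. We claim that there are $r$ disjoint paths from $P$ to $\{z_{\ell-r},\dots,z_{\ell-1}\}$ that use only these hubs and nodes of $K-D$ up to $P$.

If not, Menger's theorem gives a separating set of $x$ hubs and $y$ band nodes, with $x+y<r$. Let $z_{\ell-i}$ be the nearest of these $r$ hubs outside that set, so $1\le i\le x+1$. Cells $\ell-i,\dots,\ell$ contain fewer than $(i+1)/2\le i$ nodes of $D\cap K$, hence at most $x$. Some strand of $K$ therefore avoids both $D$ and the separating set from the unit of $z_{\ell-i}$ to $P$. This contradiction proves the claim. In the same way, $r$ disjoint paths join $Q$ to $\{z_{\ell+1},\dots,z_{\ell+r}\}$ on the other side.

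Contract each of these $2r$ paths into its end in $P\cup Q$. Of the $7r$ strands outside $K$, at least $2r-1$ avoid $D$ in cells $\ell-r,\dots,\ell+r$. Contract $2r-1$ of these strand pieces into single nodes. Let $Y$ consist of the resulting nodes, the set $R$, and $z_\ell$. Then $|Y|=w+r+1=k$, and in this minor of $G-D$ every node of $Y$ is adjacent to every node of $P\cup Q$.

Consider any chordal supergraph of the minor. If some $p\in P$ and $q\in Q$ are non-adjacent, their common neighbours form a clique, so $Y\cup\{p\}$ is a clique. Otherwise $P\cup R\cup Q\cup\{z_\ell\}$ is a clique. Either clique has $k+1$ nodes, contradicting Facts 1 and 2. □

## 6 The Sequence of a Tree-Decomposition

Algorithm GWC of [2] selects its cutset relative to one fixed tree-decomposition. Such sequences are far more constrained than those of graphs. The next proof is the colouring argument of Bose, Dujmović and Wood [5], applied to a cutset in place of the whole node set.

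**THEOREM 6.1** *If $T$ is a tree-decomposition of width $k$ and $1\le i<j\le k$, then*
$$c_j(T)\le\Big(1-\frac{j-i}{k+1}\Big)\,c_i(T).$$

**Proof.** Working down from a root, colour the nodes with $k+1$ colours so that no cluster repeats a colour. From a minimum $i$-cutset of $T$, take out all nodes of its $j-i$ most frequent colours. Each cluster gains at most $j-i$ nodes outside the cutset. □

In particular, $c_i(T)+i=c_j(T)+j$ is possible only when $c_i(T)\le k+1$. A minimum-width decomposition therefore cannot reproduce a high plateau of its graph.

**COROLLARY 6.2** *Let $1\le w\le k-3$, and let $G$ be a graph of tree-width $k$ that satisfies (3). Then $c_w(G)=h-w$, while every tree-decomposition $T$ of $G$ of width $k$ has*
$$c_w(T)\ge\frac{k+1}{w+3}\,(h-k+2).$$

**Proof.** Apply Theorem 6.1 with $i=w$ and $j=k-2$, and use $c_{k-2}(T)\ge c_{k-2}(G)=h-k+2$. □

Bidyuk and Dechter asked whether a minimum $w$-cutset of a graph is always a $w$-cutset of some minimum-width tree-decomposition. For large $h$, no minimum $w$-cutset of the graph in Corollary 6.2 has this property.

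## 7 Related Work and Conclusions

The sequence problem, the function $f$ and inequality (1) are due to Bidyuk and Dechter [2]. Later work on $w$-cutsets, often under the name of tree-width modulators, has mainly treated one value of $w$ at a time. For fixed $w$, Fomin et al. [8] gave a randomized constant-factor approximation, and Gupta et al. [10] obtained the factor $O(\log w)$. Li et al. [11] compute cutsets of a given decomposition by integer programming. On the extremal side, Bose, Dujmović and Wood [5] proved the essentially tight bound $c_w\le(k-w)n/(k+1)$ for $n$-node graphs of tree-width $k$.

We know of no earlier study of which $w$-cutset sequences occur. The nearest analogue replaces tree-width by chromatic number. Albertson and Berman [1] studied the resulting sequences, and Greene and Kleitman [9] showed that in comparability graphs the successive differences are monotone. Corollary 3.2 rules out such monotonicity for tree-width in general graphs. Extracting a long linked path-decomposition from a large graph of bounded tree-width, as in Lemma 4.2, is an established technique of graph minor theory [4, 12]. Our additions to it are the tracking of the cutset nodes and the exchange of hubs for strand nodes.

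In this paper, we showed that (1) describes the possible functions $f$ up to a shift of one in $w$, and that the shift is necessary for $k\ge5$. For the conditioning scheme, raising the space exponent from 1 to $k-2$ may leave an arbitrarily large time exponent unchanged. For $k\ge5$, raising it to $k-1$ always reduces the cutset size by at least a fraction $\varepsilon_k$.

We have not characterized the realizable sequences completely. It remains open whether (2) holds for $k/4\le w<8k/9-1$. Our proof also gives only a very small $\varepsilon_k$, far below the upper bound $1/2$. It is not clear whether, for $w=1$, this constant can be chosen independently of $k$.

## References

[1] M. O. Albertson and D. M. Berman, 'The chromatic difference sequence of a graph', *J. Combinatorial Theory B*, **29**, (1980).

[2] B. Bidyuk and R. Dechter, 'On finding minimal $w$-cutset', in *Uncertainty in AI*, (2004). arXiv:1207.4127.

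[3] B. Bidyuk and R. Dechter, 'Cutset sampling for Bayesian networks', *J. Artificial Intelligence Research*, **28**, (2007). arXiv:1110.2740.

[4] T. Böhme, K. Kawarabayashi, J. Maharry, and B. Mohar, 'Linear connectivity forces large complete bipartite minors', *J. Combinatorial Theory B*, **99**, (2009).

[5] P. Bose, V. Dujmović, and D. R. Wood, 'Induced subgraphs of bounded degree and bounded treewidth', in *WG*, (2005). arXiv:math/0505415.

[6] R. Diestel, *Graph Theory*, 5th edition, Springer, 2017.

[7] P. Erdős and R. Rado, 'Intersection theorems for systems of sets', *J. London Mathematical Society*, **35**, (1960).

[8] F. V. Fomin, D. Lokshtanov, N. Misra, and S. Saurabh, 'Planar F-deletion: approximation, kernelization and optimal FPT algorithms', in *FOCS*, (2012).

[9] C. Greene and D. J. Kleitman, 'The structure of Sperner $k$-families', *J. Combinatorial Theory A*, **20**, (1976).

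[10] A. Gupta, E. Lee, J. Li, P. Manurangsi, and M. Włodarczyk, 'Losing treewidth by separating subsets', in *SODA*, (2019). arXiv:1804.01366.

[11] J. Li, A. Neumann, F. Neumann, H. Nguyen, and M. Guo, 'Taming treewidth DP with modulators: a general booster for graph heuristics', arXiv:2608.04446, (2026).

[12] B. Oporowski, J. Oxley, and R. Thomas, 'Typical subgraphs of 3- and 4-connected graphs', *J. Combinatorial Theory B*, **57**, (1993).

[13] I. Rish and R. Dechter, 'Resolution versus search: two strategies for SAT', *J. Automated Reasoning*, **24**, (2000).

[14] P. D. Seymour and R. Thomas, 'Graph searching and a min-max theorem for tree-width', *J. Combinatorial Theory B*, **58**, (1993).
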